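# A Sharp Noise Threshold for the Analysis of Probability Measures With Entropy-Regularized Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis problem asks for the weights at which the barycenter of given reference measures is closest, in Wasserstein-2 distance, to a target measure. Existing guarantees assume that the target is itself a barycenter, or a perturbation of one whose Gram matrix has a spectral gap. We remove these assumptions and locate the noise level at which the problem becomes intractable. For Sinkhorn barycenters with regularization $\epsilon$, we give a convex program and bound its projection error for all targets and references with finite second moments. On a ball of fixed dimension it runs in polynomial time, and its error vanishes as $\epsilon\to0$ whenever the target is within $o(\sqrt\epsilon)$ of a barycenter. This is best possible: at distance $w\sqrt\epsilon$, for any fixed $w>0$, reaching a certain constant accuracy is NP-hard, already for planar point clouds. For Wasserstein barycenters, and for entropic barycenters without debiasing, constant accuracy is NP-hard even when the target is superpolynomially close to a barycenter.

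## 1 INTRODUCTION

Images, documents and point clouds can all be represented by probability measures, and optimal transport offers a way to combine them. Given references $\nu_1,\dots,\nu_m$, *synthesis* turns a weight vector $\lambda$ into a barycenter $\rho_\lambda$ (Agueh and Carlier, 2011). *Analysis* looks for the weights whose barycenter best approximates a target $\mu$. These weights have been used for regression (Bonneel et al., 2016), dictionary learning (Schmitz et al., 2018), classification (Werenski et al., 2022) and model reduction (Do et al., 2023).

Mallery, Murphy and Aeron (2025) developed this model for the entropy-regularized cost and for its debiased form, the Sinkhorn divergence. When $\mu$ is exactly a barycenter, they recover its weights from a quadratic program at dimension-free statistical rates. Real data, including the corrupted point clouds in their experiments, can at best be close to a barycenter. The first open problem in their conclusions is to characterize the projection error in that case. The difficulty is that the distance from $\mu$ to $\rho_\lambda$ is not convex in $\lambda$, while the quadratic program only tests stationarity.

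We show that the answer depends on how the distance from $\mu$ to the set of barycenters compares with $\sqrt\epsilon$, and on whether the cost is debiased. Section 2 introduces a convex program and bounds its error. Section 3 states the matching hardness results. Proofs are in the Appendix.

### 1.1 Notation and Background

Throughout, $\Omega\subseteq\mathbb R^d$ is closed and convex, with diameter $|\Omega|$. We write $\mathcal P_2(\Omega)$ for the probability measures on $\Omega$ with finite second moment $M_2$, and $\Delta^m$ for the probability simplex in $\mathbb R^m$. Following Mallery et al. (2025), set

$$OT_2^\epsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\tfrac12\|x-y\|^2d\pi+\epsilon\,KL(\pi\|\mu\otimes\nu),\qquad OT_2=\sqrt{OT_2^0},$$

$$\mathcal S_2^\epsilon(\mu,\nu)=OT_2^\epsilon(\mu,\nu)-N(\mu)-N(\nu),\qquad N(\mu)=\tfrac12OT_2^\epsilon(\mu,\mu).$$

For references $\mathcal V=\{\nu_j\}_{j=1}^m\subset\mathcal P_2(\Omega)$, the *entropic* and *Sinkhorn* barycenter functionals are

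$$F^\epsilon_\lambda(\rho)=\sum_j\lambda_jOT_2^\epsilon(\rho,\nu_j),\qquad S^\epsilon_\lambda(\rho)=\sum_j\lambda_j\mathcal S_2^\epsilon(\rho,\nu_j).$$

The Wasserstein barycenter functional is $F^0_\lambda$. We denote by $\rho_\lambda$ a minimizer over $\mathcal P_2(\Omega)$ of the functional under discussion. If there are several, our results hold for any choice. The *noise level* of a target $\mu$ is

$$\mathrm{OPT}=\inf_{\lambda\in\Delta^m}OT_2(\mu,\rho_\lambda).$$

We also need a way to compare measures at resolution $\sqrt\epsilon$.

**Definition 1.1.** Let $(X,X')$ follow the optimal coupling $\pi_\rho$ for $OT_2^\epsilon(\rho,\rho)$, and let $Z$ be an independent standard Gaussian vector. Let $\rho^{\rm mid}$ be the law of $\frac12(X+X'+\sqrt\epsilon Z)$, the midpoint of the Schrödinger bridge from $\rho$ to itself. Identifying it with its density, set

$$H_\epsilon(\mu,\rho)=\big\|\sqrt{\mu^{\rm mid}}-\sqrt{\rho^{\rm mid}}\big\|_{L^2(\mathbb R^d)}.$$

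This is a metric on $\mathcal P_2(\mathbb R^d)$ (Appendix A).

### 1.2 Main Contributions

#### 1.2.1 Projection Error Without Assumptions on the References

We choose $\lambda$ so that $\mu$ comes as close as possible to minimizing $S^\epsilon_\lambda$. This is a convex problem. Theorem 2.3 bounds its error in $H_\epsilon$ in terms of $d$ and $\mathrm{OPT}/\sqrt\epsilon$ alone, and converts this to an $OT_2$ bound for bounded data. It needs no spectral gap, density or full support, and it does not depend on $m$.

#### 1.2.2 A Computational Threshold, and the Role of Debiasing

Theorems 3.1 and 3.2 give the following picture for point clouds in the unit disc. Here $w\in(0,1]$ and $\gamma\in(0,1)$ are arbitrary constants, and $\ell$ is the input length.

| Barycenter | Noise level | Finding $\lambda$ with small $OT_2(\mu,\rho_\lambda)$ |
|---|---|---|
| Sinkhorn | $o(\sqrt\epsilon)$ | error $o(1)$ in polynomial time |
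| Sinkhorn | $w\sqrt\epsilon$ | error $cw^2$ is NP-hard |
| Entropic | $\exp(-\epsilon^{-\gamma})$ | error $1/200$ is NP-hard |
| Wasserstein | $2^{-\ell^\gamma}$ | error $1/200$ is NP-hard |

### 1.3 Related Work

Bonneel et al. (2016) and Do et al. (2023) treat the projection by nonconvex local optimization. Gram-matrix quadratic programs were introduced by Werenski et al. (2022) and extended to other costs by Mallery et al. (2025) and Díaz Martín and Murphy (2026). Their recovery guarantees concern exact barycenters, apart from a perturbation bound in Mallery et al. that requires a spectral gap. Gunsilius et al. (2024) project onto a linearized set instead.

Wasserstein *synthesis* is NP-hard in high dimension but polynomial in fixed dimension (Altschuler and Boix-Adserà, 2021, 2022). Our lower bounds hold in the plane, so they have a different source. We know of no earlier hardness result for analysis. The basic component of our reduction is a variant of the examples of discontinuous barycenters in Carlier et al. (2022).

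Our convex objective is the *suboptimality loss* of inverse optimization (Chan et al., 2014; Mohajerin Esfahani et al., 2018). Fitting noisy minimizers of general convex programs is known to be NP-hard (Aswani et al., 2018).

The metric $H_\epsilon$ is the kernel distance that appears in Feydy et al. (2019) and is studied on compact spaces by Lavenant et al. (2024). Our lower bound on the loss is a quantitative form of the convexity arguments of Feydy et al. (2019) and Janati et al. (2020). A semiconvexity estimate related to Lemma B.3(ii) is given for particle systems by Gallouët et al. (2026).

## 2 PROJECTION ERROR FOR SINKHORN BARYCENTERS

In this section $\epsilon>0$, the target $\mu$ and the references lie in $\mathcal P_2(\Omega)$, and $\rho_\lambda$ minimizes $S^\epsilon_\lambda$.

**Definition 2.1.** The *excess* of $\mu$ at $\lambda$ is

$$\mathcal E_\mu(\lambda)=S^\epsilon_\lambda(\mu)-\inf_{\rho\in\mathcal P_2(\Omega)}S^\epsilon_\lambda(\rho).$$

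The excess is a supremum of linear functions of $\lambda$, so it is convex. It can be compared with the projection error from both sides.

**Proposition 2.2.** The functional $S^\epsilon_\lambda$ is convex and has a unique minimizer $\rho_\lambda$ on $\mathcal P_2(\Omega)$. With $D=OT_2(\mu,\rho_\lambda)$,

$$\tfrac\epsilon2H_\epsilon(\mu,\rho_\lambda)^2\le\mathcal E_\mu(\lambda)\le D^2+3\sqrt{\epsilon d}\,D.$$

If $\Omega=\mathbb R^d$ and $0<D^2\le\epsilon/2$, then also $\mathcal E_\mu(\lambda)\le26D^2\big(d+\log(\epsilon/D^2)\big)$.

**Theorem 2.3.** Let $w=\mathrm{OPT}/\sqrt\epsilon$, and let $\hat\lambda$ minimize $\mathcal E_\mu$ over $\Delta^m$ up to an additive error $\eta\ge0$. Then $H=H_\epsilon(\mu,\rho_{\hat\lambda})$ satisfies

$$H^2\le2w^2+6\sqrt d\,w+2\eta/\epsilon.\tag{1}$$

If $\Omega=\mathbb R^d$ and $0<w\le1/2$, then

$$H^2\le52w^2\big(d+2\log(1/w)\big)+2\eta/\epsilon.\tag{2}$$

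For any $\Omega$, if $\mu,\nu_1,\dots,\nu_m$ are supported in a common set of diameter $R$, then

$$OT_2(\mu,\rho_{\hat\lambda})\le R\sqrt{H/2}+2\sqrt{\epsilon d}.\tag{3}$$

When $\mathrm{OPT}=\eta=0$, (1) gives $\rho_{\hat\lambda}=\mu$. The dependence on $w$ in (2) is optimal up to the logarithm, since $\mu=\delta_0$ and $\mathcal V=\{\delta_x\}$ give $H^2=2-2e^{-w^2}$.

The Gram-matrix program admits no such bound. On $\Omega=[-1,1]$, take $\mu=\delta_0$, $\nu_1=\delta_s$ and $\nu_2=\frac12(\delta_{-1}+\delta_1)$. The matrix in Proposition 4.1 of Mallery et al. (2025) is then $\mathrm{diag}(s^2,0)$. For every $s\in(0,1]$ that program selects $\nu_2$, with error $1/\sqrt2$, although $\mathrm{OPT}\le s/\sqrt2$.

Minimizing the excess only requires a synthesis routine, because the vector with entries $\mathcal S_2^\epsilon(\mu,\nu_j)-\mathcal S_2^\epsilon(\rho_\lambda,\nu_j)$ is a subgradient at $\lambda$. On bounded $\Omega$, $T$ steps of entropic mirror descent give $\eta=O(|\Omega|^2\sqrt{\log m/T})$ (Beck and Teboulle, 2003). The program can also be run on samples.

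**Corollary 2.4.** Let $\Omega$ be bounded. Replace $\mu$ and each $\nu_j$ by empirical measures of $n$ independent samples, and let $\hat\lambda$ minimize the resulting excess. Then Theorem 2.3 holds for the population measures, with a random $\eta$ satisfying

$$\mathbb E\eta\le C_{d,\epsilon,\Omega}\sqrt{\log(2m)/n}.$$

## 3 COMPUTATIONAL COMPLEXITY OF THE ANALYSIS PROBLEM

Now let $\Omega$ be the closed unit ball. An instance consists of finitely supported measures $\mu,\nu_1,\dots,\nu_m$ with rational positions and weights. In the regularized cases it also includes the integer $1/\epsilon$, written in unary.

We say that *error $c$ is NP-hard* on a class of instances if a polynomial-time algorithm that always returns $\lambda$ with $OT_2(\mu,\rho_\lambda)<c$ on that class would imply $\mathrm P=\mathrm{NP}$. The following is our main result.

**Theorem 3.1.** Consider Sinkhorn barycenters.

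**(a)** For each fixed $d$, there is a polynomial-time algorithm that returns $\hat\lambda$ with

$$OT_2(\mu,\rho_{\hat\lambda})\le C_d\Big(\big(\mathrm{OPT}/\sqrt\epsilon\big)^{1/4}+\sqrt\epsilon\Big).$$

**(b)** Let $d=2$. There is an absolute constant $c>0$ such that, for all fixed $w\in(0,1]$ and $\epsilon_0>0$, error $cw^2$ is NP-hard on instances with $\epsilon\le\epsilon_0$ and $\mathrm{OPT}\le w\sqrt\epsilon$.

Thus vanishing error is achievable at noise $o(\sqrt\epsilon)$ and, unless $\mathrm P=\mathrm{NP}$, at no fixed multiple of $\sqrt\epsilon$. Taking $w=1$ shows that approximating the projection within a factor of order $\epsilon^{-1/2}$ is NP-hard. Without debiasing, no polynomial noise level is tractable.

**Theorem 3.2.** Let $d=2$ and fix $\gamma\in(0,1)$.

**(a)** For entropic barycenters, error $1/200$ is NP-hard on instances with $\mathrm{OPT}\le\exp(-\epsilon^{-\gamma})$ and $\epsilon$ below any fixed bound.

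**(b)** For Wasserstein barycenters, error $1/200$ is NP-hard on instances of bit length $\ell$ with $\mathrm{OPT}\le2^{-\ell^\gamma}$.

We outline the reduction, which is given in Appendix C. A square and a concentric square turned by $45^\circ$ have two optimal matchings, whose barycenters are far apart. We nest many such pairs and perturb them slightly. Each pair then prefers one matching, with a margin that is a bilinear expression in the weights. These margins encode the clauses of a formula, so an unsatisfied clause moves mass a constant distance.

Displacements of size $\alpha$ create margins of size $\alpha^2$. Without debiasing, an extremely small margin already selects the matching. With debiasing, a margin $M$ splits the mass in the ratio $e^{2M/\epsilon}:1$. The construction then needs $\alpha^2$ of order $\epsilon$, which is exactly where Theorem 2.3 stops giving vanishing error.

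## 4 CONCLUSIONS AND OPEN PROBLEMS

The analysis problem for Sinkhorn barycenters has a computational threshold at noise level $\sqrt\epsilon$, and a convex program succeeds below it for arbitrary references. In the worst case, the other two barycenters tolerate no polynomial amount of noise. Three questions remain: (a) the best polynomial-time $OT_2$ error at noise $w\sqrt\epsilon$, which our bounds place between $w^2$ and $w^{1/4}$; (b) the threshold for random references, since our hard instances are designed and have $m\to\infty$; and (c) the practical performance of the excess program, which we have not tested.

## A BACKGROUND

Let $k(x,y)=e^{-\|x-y\|^2/2\epsilon}$. We use the following standard facts for $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ (Nutz, 2021):

$$OT_2^\epsilon(\mu,\nu)=\max_{f\in L^1(\mu),\,g\in L^1(\nu)}\int f\,d\mu+\int g\,d\nu-\epsilon\iint\big(e^{(f(x)+g(y))/\epsilon}k(x,y)-1\big)d\mu\,d\nu.$$

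The maximizers are unique up to opposite constants, and $e^{(f+g)/\epsilon}k$ is the density of the optimal coupling with respect to $\mu\otimes\nu$. The cost is convex and weakly lower semicontinuous in each argument. It is jointly continuous for $OT_2$ (Eckstein and Nutz, 2022, Theorem 3.7).

**Kernel notation.** With $\kappa(z)=(2/\pi\epsilon)^{d/4}e^{-\|z\|^2/\epsilon}$, the function $z\mapsto\kappa(z-x)\kappa(z-y)$ is $k(x,y)$ times the density of $\mathcal N(\frac{x+y}2,\frac\epsilon4I)$. For measures $a,b$, write

$$ka(x)=\int k(x,y)\,da(y),\qquad\langle a,b\rangle_k=\iint k\,da\,db=\langle\kappa*a,\kappa*b\rangle_{L^2}.$$

By Cauchy–Schwarz, $|ka(x)-kb(x)|\le\|a-b\|_k$ for every $x$.

For self-transport, symmetry lets us take $f=g$. With $a_\rho=e^{f/\epsilon}\rho$,

$$\pi_\rho=k\,a_\rho\otimes a_\rho,\qquad\|a_\rho\|_k=1,\qquad\rho=(ka_\rho)\,a_\rho,\qquad N(\rho)=-\epsilon\int\log ka_\rho\,d\rho.\tag{4}$$

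Hence $\rho^{\rm mid}$ has density $(\kappa*a_\rho)^2$, and $H_\epsilon(\mu,\rho)=\|a_\mu-a_\rho\|_k$. The measure $a_\rho$ is tempered because $ka_\rho\le1$, and the Fourier transform of $\kappa$ never vanishes. So $H_\epsilon(\mu,\rho)=0$ forces $a_\mu=a_\rho$, and then $\mu=\rho$ by (4).

For $\rho=\sum_i\omega_i\delta_{y_i}$ with finitely many $\omega_i>0$, duality reads

$$N(\rho)=\max_{b_i>0}\ \epsilon\Big\{\sum_i\omega_i\log\frac{b_i}{\omega_i}-\frac12\sum_{i,i'}b_ib_{i'}k(y_i,y_{i'})+\frac12\Big\},\tag{5}$$

with maximizer $b_i=\omega_ie^{f(y_i)/\epsilon}$. By the log-sum inequality, this also holds when points are repeated.

Below, a functional applied to a random variable means the functional applied to its law, and $\|V\|_2^2=\mathbb E\|V\|^2$.

**Lemma A.1.** Let $X\sim\rho$. Let $T_j(x)=\mathbb E[Y_j\mid X=x]$ under the optimal coupling for $OT_2^\epsilon(\rho,\nu_j)$, and let $T=\sum_j\lambda_jT_j$. For every square-integrable $V$,

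$$F^\epsilon_\lambda(X+V)\le F^\epsilon_\lambda(X)+\mathbb E\langle X-T(X),V\rangle+\tfrac12\|V\|_2^2.$$

*Proof.* Draw $Y_j$ conditionally independently of $V$ given $X$, and use the coupling $(X+V,Y_j)$. The entropy term is a mutual information, which does not increase by data processing. Expanding the quadratic cost gives the claim. ∎

## B PROOFS FOR SECTION 2

### B.1 Three Lemmas on Self-Transport

**Lemma B.1.** If $(X,X')\sim\pi_\rho$, then $\mathbb Ee^{\|X-X'\|^2/4\epsilon}\le2^{d/2}$ and $\mathbb E\|X-X'\|^2\le\epsilon d$.

*Proof.* Let $\varphi_s$ be the density of $\mathcal N(0,sI)$. The quantity

$$\iint\varphi_s(x-y)\,da_\rho\,da_\rho=\|\varphi_{s/2}*a_\rho\|_{L^2}^2$$

is nonincreasing in $s$, by Young's inequality. Comparing $s=\epsilon/(1-\theta)$ with $s=\epsilon$ gives $\mathbb Ee^{\theta\|X-X'\|^2/2\epsilon}\le(1-\theta)^{-d/2}$ for $0<\theta<1$. Take $\theta=1/2$ for the first claim. For the second, apply Jensen's inequality and let $\theta\to0$. ∎

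**Lemma B.2.** For $\mu\in\mathcal P_2(\mathbb R^d)$ and any positive measure $a$ with $0<\|a\|_k<\infty$,

$$-N(\mu)\ge\epsilon\int\log ka\,d\mu+\epsilon\big(1-\langle a,a_\mu\rangle_k\big).$$

*Proof.* By $\log s\le s-1$ and (4), $\int\log(ka/ka_\mu)\,d\mu\le\int ka\,da_\mu-1$. Rearrange. ∎

**Lemma B.3.** Let $X$ and $V$ be square integrable.

(i) $|N(X+V)-N(X)|\le\sqrt{\epsilon d}\,\|V\|_2$.

(ii) If $\beta=\|V\|_2^2/\epsilon\in(0,1]$ and $\Lambda=1+\log(2^{d/2}/\beta)$, then

$$2N(X)-N(X+V)-N(X-V)\le12\epsilon\beta\Lambda.$$

*Proof.* By continuity we may assume $(X,V)=(x_I,v_I)$, where $I$ takes finitely many values with probabilities $\omega_i$. For any positions $(y_i)$, take the maximizer $b$ in (5), and let $(I,I')$ have law $b_ib_{i'}k(y_i,y_{i'})$. Then $(y_I,y_{I'})$ is an optimal self-coupling. Put $U=\|y_I-y_{I'}\|^2/4\epsilon$.

For any velocities $(u_i)$, freezing $b$ in (5) gives a smooth minorant of $s\mapsto N(y_I+su_I)$ that touches it at $s=0$. Its first derivative there is

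$$\mathbb E\langle y_I-y_{I'},u_I\rangle.\tag{6}$$

Its second derivative is at least

$$-\tfrac1{2\epsilon}\mathbb E\langle y_I-y_{I'},u_I-u_{I'}\rangle^2\ge-8\,\mathbb E\big[U\|u_I\|^2\big].\tag{7}$$

A continuous function with touching minorants of slope in $[-M,M]$ at every point is $M$-Lipschitz. If their second derivatives at the touching points are at least $-M$, the function becomes convex on adding $Ms^2/2$. Claim (i) now follows from (6) and Lemma B.1.

For (ii), use $U\le\Lambda-1+e^{U-\Lambda+1}$ and Lemma B.1. They give

$$\mathbb E[U\chi]\le\beta\Lambda\quad\text{whenever }0\le\chi\le1\text{ and }\mathbb E\chi\le\beta.$$

Split $V=V_1+V_2$ with $V_1=V\mathbf 1\{\|V\|^2\le\epsilon\}$. Taking $\chi=\|V_1\|^2/\epsilon$ in (7) yields

$$2N(X)-N(X+V_1)-N(X-V_1)\le8\epsilon\beta\Lambda.$$

Taking $\chi=\mathbf 1\{\|V\|^2>\epsilon\}$ and applying Cauchy–Schwarz in (6) yields

$$|N(X\pm V)-N(X\pm V_1)|\le\sqrt{4\epsilon\beta\Lambda}\sqrt{\epsilon\beta}\le2\epsilon\beta\Lambda.$$

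Add these bounds. ∎

### B.2 Proof of Proposition 2.2

Up to a constant, $S^\epsilon_\lambda=F^\epsilon_\lambda-N$.

*Existence.* Lemma B.3(i) gives $N(\rho)\le\sqrt{\epsilon dM_2(\rho)}$, while $F^\epsilon_\lambda(\rho)\ge M_2(\rho)/4-C$. A minimizing sequence therefore has bounded second moments, and a subsequence $\rho_n$ converges weakly to some $\rho\in\mathcal P_2(\Omega)$.

For $s>0$ let $a=a_\rho+se^{-\|x\|}dx$. The function $\log ka$ is continuous with at most linear growth, so

$$\int\log ka\,d\rho_n\to\int\log ka\,d\rho\ge-N(\rho)/\epsilon.$$

Lemma B.2 gives $\liminf(-N(\rho_n))\ge-N(\rho)+\epsilon(1-\|a\|_k)$. Let $s\to0$. Since $F^\epsilon_\lambda$ is lower semicontinuous, $\rho$ is a minimizer.

*Convexity and the lower bound.* For any $\rho,\mu$ and $s\in(0,1)$, let $\rho^s=(1-s)\rho+s\mu$ and $a=a_{\rho^s}$. Apply Lemma B.2 to $\rho$ and to $\mu$:

$$\begin{aligned}N(\rho^s)-(1-s)N(\rho)-sN(\mu)&\ge\tfrac\epsilon2\big[(1-s)\|a-a_\rho\|_k^2+s\|a-a_\mu\|_k^2\big]\\&\ge\tfrac\epsilon2s(1-s)H_\epsilon(\mu,\rho)^2.\end{aligned}$$

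As $F^\epsilon_\lambda$ is convex, so is $S^\epsilon_\lambda$. If $\rho$ is a minimizer, we obtain

$$0\le S^\epsilon_\lambda(\rho^s)-S^\epsilon_\lambda(\rho)\le s\,\mathcal E_\mu(\lambda)-\tfrac\epsilon2s(1-s)H_\epsilon(\mu,\rho)^2.$$

Dividing by $s$ and letting $s\to0$ proves the lower bound, and hence uniqueness.

*Upper bounds.* Let $X\sim\rho_\lambda$ and $G=\|X-T(X)\|_2$. For $s\in(0,1]$, the displacement $V=s(T(X)-X)$ keeps $X+V$ in $\Omega$. Minimality and Lemmas A.1 and B.3(i) give $0\le-sG^2+\frac12s^2G^2+s\sqrt{\epsilon d}\,G$. Letting $s\to0$,

$$\|X-T(X)\|_2\le\sqrt{\epsilon d}.\tag{8}$$

Now choose $V$ with $X+V\sim\mu$ and $\|V\|_2=\sqrt2D$. The same two lemmas give $\mathcal E_\mu(\lambda)\le D^2+2\sqrt{2\epsilon d}\,D$.

If $\Omega=\mathbb R^d$, then $X-V$ is also a competitor. Lemmas A.1 and B.3(ii), with $\epsilon\beta=2D^2$, give

$$\mathcal E_\mu(\lambda)\le S^\epsilon_\lambda(X+V)+S^\epsilon_\lambda(X-V)-2S^\epsilon_\lambda(X)\le13\epsilon\beta\Lambda.$$

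Finally, $\Lambda\le d+\log(\epsilon/D^2)$. ∎

### B.3 Proof of Theorem 2.3

For every $\lambda$ we have $\frac\epsilon2H^2\le\mathcal E_\mu(\hat\lambda)\le\mathcal E_\mu(\lambda)+\eta$. Apply the upper bounds of Proposition 2.2 along a sequence with $OT_2(\mu,\rho_\lambda)\to\mathrm{OPT}$. This gives (1) and (2).

For (3), write $\rho=\rho_{\hat\lambda}$. Let $P$ be the projection onto the closed convex hull of the supports of $\mu,\nu_1,\dots,\nu_m$. Consider the chain

$$\mu,\quad P_\#\mu^{\rm mid},\quad P_\#\rho^{\rm mid},\quad P_\#\rho,\quad\rho.$$

By Lemma B.1, every measure is within $\sqrt{\epsilon d}/2$ of its bridge midpoint in $OT_2$. Since $P$ is 1-Lipschitz, this bounds the first and third steps. The total variation distance between $\mu^{\rm mid}$ and $\rho^{\rm mid}$ is at most $H$, so the second step is at most $R\sqrt{H/2}$. Since $T(X)$ lies in the convex hull, (8) bounds the last step by $\sqrt{\epsilon d/2}$. ∎

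### B.4 Proof of Corollary 2.4

Fix an open ball containing $\Omega$ and an integer $s>d/2$. Up to additive constants, entropic potentials between measures on $\Omega$ are bounded in the Sobolev space $W^{s,2}$ of this ball by a constant $C=C_{d,\epsilon,\Omega}$ (Genevay et al., 2019). By duality, $OT_2^\epsilon$ is $C$-Lipschitz in each argument for the dual norm $\|\cdot\|_*$.

The empirical and population excess therefore differ, uniformly in $\lambda$, by at most a constant times

$$\max\{\|\hat\mu-\mu\|_*,\|\hat\nu_1-\nu_1\|_*,\dots,\|\hat\nu_m-\nu_m\|_*\}.$$

Take $\eta$ to be twice this bound. The Hilbert space $W^{s,2}$ has a bounded reproducing kernel. So each norm has mean $O(n^{-1/2})$ and changes by $O(1/n)$ when one sample changes. McDiarmid's inequality and a union bound finish the proof. ∎

## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 3.1(a)

We use a standard consequence of the ellipsoid method (Grötschel et al., 1988, Section 4.3). Suppose a convex function on a rational polytope has a known bound and can be evaluated to $b$ bits in time polynomial in $b$ and the input length. Then its minimum value, and a point attaining it to that accuracy, can be computed in polynomial time.

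Let $\mathcal X\subset\Omega$ be a rational $c_d\epsilon^3$-net with $O_d(\epsilon^{-3d})$ points. For small $c_d$, Lemmas A.1 and B.3(i) show that restricting $\rho$ to $\mathcal X$ changes $\mathcal E_\mu$ by at most $\epsilon^3/2$.

Apply the ellipsoid method three times. Over transport polytopes, it evaluates $OT_2^\epsilon$. Over the simplex of measures on $\mathcal X$, it evaluates the minimum of the convex functional $S^\epsilon_\lambda$. Over $\Delta^m$, it minimizes the restricted excess to accuracy $\epsilon^3/2$.

Now use (1) and (3) with $\eta=\epsilon^3$ and $R=2$. This proves the claim when $\mathrm{OPT}\le\sqrt\epsilon$. Otherwise it follows from $OT_2\le\sqrt2$. ∎

### C.2 Barycenters of Nested Squares

Identify $\mathbb R^2$ with $\mathbb C$, and let $\Omega$ be the closed unit disc. Throughout, $K$ is a sufficiently large integer, and

$$h=\frac1{4K},\qquad r_q=\frac12+qh\quad(1\le q\le K),\qquad\zeta=\frac{1+\mathrm i}2,\qquad\sigma=\frac{h^4}{8192}.$$

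Assume $0\le\epsilon\le h^5$. Set $\tau=e^{-\sigma/\epsilon}$, with $\tau=0$ if $\epsilon=0$. For $\epsilon>0$ we have $\sigma/\epsilon\ge\epsilon^{-1/5}/8192$, so $\tau$ is below any fixed power of $\epsilon$ once $K$ is large.

The references form two groups $J$ and $J'$. Reference $\nu_j$ is uniform on the $4K$ points $\mathrm i^lu_{jq}$, for $l\in\mathbb Z_4$ and $q\le K$, where

$$|u_{jq}-r_q|\le h^5\quad(j\in J),\qquad|u_{jq}-\zeta r_q|\le h^5\quad(j\in J').\tag{9}$$

We call $q$ a *ring*. Put $t=\sum_{j\in J}\lambda_j$. Except in Lemma C.5(b), assume $t\in[\frac14,\frac34]$. Define the group averages

$$U_q=\frac1t\sum_{j\in J}\lambda_ju_{jq},\qquad U_q'=\frac1{1-t}\sum_{j\in J'}\lambda_ju_{jq}.$$

A *site* is a triple $v=(q,l,\pm)$. Its *partner* in $\nu_j$ is $y_j(v)=\mathrm i^lu_{jq}$, except that $y_j(q,l,-)=\mathrm i^{l-1}u_{jq}$ for $j\in J'$. Its position $x_v=\sum_j\lambda_jy_j(v)$ is within $h^5$ of

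$$x_v^0=\mathrm i^lr_q\Big(\frac{1+t}2\pm\mathrm i\,\frac{1-t}2\Big).$$

Let $B_v$ be the disc of radius $h^2/32$ about $x_v^0$. Let $B$ be the union of all these discs, and $B^-$ the union over negative sites. The *margin* of ring $q$ is

$$M_q=\tfrac12\big(|x_{q,0,+}|^2-|x_{q,0,-}|^2\big)=t(1-t)\operatorname{Re}\big((1+\mathrm i)\overline{U_q}\,U_q'\big).\tag{10}$$

For $p\in[0,1]^K$, let $\rho[p]=\sum_v\omega_v\delta_{x_v}$, where $\omega_{q,l,+}=(1-p_q)/4K$ and $\omega_{q,l,-}=p_q/4K$.

We construct dual potentials. Let $c_1,\dots,c_K\in[-2h^5,2h^5]$ be constants to be chosen later. For an atom $y$ of $\nu_j$ on ring $q$, set

$$G_j(y)=\tfrac{1+t}4r_q^2+c_q\quad(j\in J),\qquad G_j(y)=\tfrac14r_q^2+c_q\quad(j\in J').$$

Maximizing over the atoms of $\nu_j$, define

$$\phi_j(x)=\max_y\{\langle x,y\rangle-G_j(y)\},\qquad s_j(x,y)=\phi_j(x)-\langle x,y\rangle+G_j(y)\ge0,$$

$$\Phi(x)=\tfrac12|x|^2-\sum_j\lambda_j\phi_j(x),\qquad e_v=\sum_j\lambda_jG_j(y_j(v))-\tfrac12|x_v|^2.$$

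The number $e_v=e_{q,\pm}$ does not depend on $l$, and $e_{q,-}-e_{q,+}=M_q$.

**Lemma C.1.** The discs $B_v$ are disjoint, and $|e_{q,\pm}-c_q|\le h^5$. For $x\in B_v$,

$$\Phi(x)=\tfrac12|x-x_v|^2+e_v,\qquad s_j(x,y)\ge h^2/8\quad\text{for }y\ne y_j(v).$$

On $\Omega\setminus B$ we have $\Phi\ge4\sigma-3h^5$.

*Proof.* First suppose that all $c_q$ and all perturbations in (9) vanish. By symmetry, take $v=(q,0,+)$ and $x=x_v^0$, and write $r=r_q$. Compare $\langle x,y\rangle-G_j(y)$ at an atom on a ring of radius $r'$ with its value at the partner.

- In group $J$, the deficit is $\frac{1+t}4(r-r')^2$, plus at least $trr'$ if the direction differs.
- In group $J'$, the deficit is $\frac14(r-r')^2$, plus at least $\frac{1-t}2rr'$ if the direction differs.

So every atom other than the partner has deficit at least $h^2/4$. On $B_v$ the deficit remains at least $3h^2/16$. The partners determine $v$, so the discs are disjoint.

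Let $y$ and $y'$ be atoms of the two groups, on rings of radii $r$ and $r'$. Then $\langle y,y'\rangle=\pm rr'/2$, and completing the square gives

$$\Phi(x)=\min_{y,y'}\Big\{\tfrac12|x-ty-(1-t)y'|^2+\tfrac{t(1-t)}4(r\mp r')^2\Big\}.$$

The last term vanishes when $y,y'$ are the partners of a site, and is at least $3h^2/64$ otherwise. Hence $e_v=0$, and $\Phi\ge\frac12(h^2/32)^2=4\sigma$ off $B$.

Restoring the perturbations and the $c_q$ changes each $\langle x,y\rangle-G_j(y)$ by at most $3h^5$ on $\Omega$. It changes $\frac12|x_v|^2$ by at most $h^5$. The partners remain the maximizers on $B_v$, and all claims follow. ∎

Define $\Psi=\Phi$ on $B$ and $\Psi=3\sigma$ on $\Omega\setminus B$. Let

$$C_\lambda=\sum_j\lambda_j\int\big(\tfrac12|y|^2-G_j(y)\big)d\nu_j+\epsilon\log4K.$$

**Lemma C.2.** Let $\rho\in\mathcal P_2(\Omega)$, and let $(X,Y_j)$ be optimal for $OT_2^\epsilon(\rho,\nu_j)$. Let $P_j$ be the probability that $X\in B_v$ and $Y_j\ne y_j(v)$ for some $v$. Then, for every $p\in[0,1]^K$,

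$$F^\epsilon_\lambda(\rho)\ge C_\lambda-\tau+\int\Psi\,d\rho+\frac{h^2}{16}\sum_j\lambda_jP_j,\qquad F^\epsilon_\lambda(\rho[p])\le C_\lambda+\sum_v\omega_ve_v.$$

*Proof.* The entropy term of the $j$-th coupling is $\log4K-\operatorname{Ent}(Y_j\mid X)$, where $\operatorname{Ent}$ is Shannon entropy. Therefore

$$F^\epsilon_\lambda(\rho)=C_\lambda+\int\Phi\,d\rho+\sum_j\lambda_j\big[\mathbb Es_j(X,Y_j)-\epsilon\operatorname{Ent}(Y_j\mid X)\big].$$

Half of $\mathbb Es_j$ is at least $h^2P_j/16$. This proves the lower bound when $\epsilon=0$.

For $\epsilon>0$, condition on $X=x$. By the Gibbs variational principle, the other half together with the entropy is at least $-\epsilon\log\sum_ye^{-s_j(x,y)/2\epsilon}$. On $B$ this is at least $-4K\epsilon e^{-h^2/16\epsilon}\ge-\tau$. Off $B$ it is at least $-\epsilon\log4K$, and there $\Phi-\epsilon\log4K\ge3\sigma$.

For the upper bound, use the maps $x_v\mapsto y_j(v)$, which push $\rho[p]$ forward to $\nu_j$. ∎

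We can now describe the barycenters.

**Proposition C.3.** Let $\rho$ minimize $F^\epsilon_\lambda$, and let $0<\vartheta\le\sigma$.

(a) If $M_q\ge\vartheta$ for all $q$, then $OT_2(\rho,\rho[0])^2\le5\tau/\vartheta$.

(b) If $M_q\le-\vartheta$ for a fraction $\beta$ of the rings, then $\rho(B^-)\ge\beta-2\tau/\vartheta$.

*Proof.* Choose $c_q$ so that $\min(e_{q,+},e_{q,-})=0$, which Lemma C.1 permits. Then $\Psi\ge0$, and some $p\in\{0,1\}^K$ has $\sum_v\omega_ve_v=0$. Lemma C.2 gives

$$\int\Psi\,d\rho+\frac{h^2}{16}\sum_j\lambda_jP_j\le\tau.$$

Since $t\ge1/4$, some $j\in J$ has $P_j\le64\tau/h^2\le\tau/\vartheta$. Also $\mathbb P(\Psi(X)\ge\vartheta)\le\tau/\vartheta$. So, outside an event of probability $2\tau/\vartheta$, there is a site $v$ with $X\in B_v$, $e_v<\vartheta$ and $Y_j=y_j(v)$.

In case (a) this site is positive. Couple $X$ with the positive site whose partner is $Y_j$, which has law $\rho[0]$. The cost is at most $\int\Psi\,d\rho+4\tau/\vartheta$.

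In case (b), $Y_j$ lies on one of the specified rings with probability $\beta$. On those rings only negative sites have $e_v<\vartheta$. ∎

**Proposition C.4.** Let $\epsilon>0$, and let $\rho$ minimize $S^\epsilon_\lambda$. Then

$$OT_2(\rho,\rho[p])\le\epsilon,\qquad\text{where }p_q=\frac1{1+e^{2M_q/\epsilon}}.$$

*Proof.* Choose $c_q$ so that $e^{-2e_{q,+}/\epsilon}+e^{-2e_{q,-}/\epsilon}=1$. This requires only $|c_q|\le h^5+\epsilon$. The weights of $\rho[p]$ are then $\omega_v=e^{-2e_v/\epsilon}/4K$.

Put $b=\sum_v\sqrt{\omega_v}\,\delta_{x_v}$, so that $b(\Omega)\le\sqrt{8K}$. Distinct sites are at least $h^2/32$ apart. Hence $k(x_v,x_{v'})\le\tau^4$ for $v\ne v'$, and $\|b\|_k^2\le1+8K\tau^4$. Set $C'=C_\lambda-\frac\epsilon2\log4K$. Using $b$ in (5), together with Lemma C.2,

$$F^\epsilon_\lambda(\rho[p])-N(\rho[p])\le C'+4K\epsilon\tau^4\le C'+\tau.\tag{11}$$

Let $\mathcal L$ be Lebesgue measure on $\Omega$. It satisfies $\|\mathcal L\|_k\le\pi$ and $k\mathcal L\ge c\epsilon\ge\tau$ on $\Omega$, for an absolute constant $c>0$. Put $a=b+\tau^2\mathcal L$.

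On $B_v$ we have $ka\ge\sqrt{\omega_v}\,k(\cdot,x_v)$. On $\Omega\setminus B$ we have $ka\ge\tau^3$. In both cases,

$$\Psi+\epsilon\log ka\ge-\tfrac\epsilon2\log4K.$$

Lemmas B.2 and C.2 therefore give

$$F^\epsilon_\lambda(\rho)-N(\rho)\ge C'-\tau+\epsilon\big(1-\langle a,a_\rho\rangle_k\big).$$

By minimality and (11), $1-\langle a,a_\rho\rangle_k\le2\tau/\epsilon$. Consequently $s=\|b-a_\rho\|_k$ satisfies

$$s^2\le8K\tau^4+4\tau/\epsilon+2\pi\tau^2\le5\tau/\epsilon.$$

It remains to pass to $OT_2$. Consider the measure $\Gamma=k\,a_\rho\otimes b$ on $\Omega^2$.

- Its first marginal $(kb)a_\rho$ differs from $\rho=(ka_\rho)a_\rho$ by at most $s\,a_\rho(\Omega)$ in total variation norm. Moreover, $c\epsilon\,a_\rho(\Omega)\le\langle\mathcal L,a_\rho\rangle_k\le\pi$.
- Its second marginal $(ka_\rho)b$ differs from $\rho[p]$ by at most $\sqrt{8K}\,s+8K\tau^4$.
- For its cost, write $|x-y|^2k(x,y)=\int\kappa(z-x)\tilde\kappa(z-y)\,dz$, where $\tilde\kappa=\epsilon^2\Delta\kappa+2\epsilon\kappa$ and $\|\tilde\kappa\|_{L^2}=C\epsilon$. Replacing $a_\rho$ by $b$ gives $\int|x-y|^2d\Gamma\le C\epsilon\sqrt{8K}\,s+32K\tau^4$.

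Since $K\le1/\epsilon$, all three errors are at most $\epsilon^3$ for large $K$. Normalize $\Gamma$, and recall that on the unit disc $OT_2^2$ is bounded by the total variation norm. The triangle inequality gives $OT_2(\rho,\rho[p])^2\le C\epsilon^3\le\epsilon^2$. ∎

Our target $\mu$ depends only on $K$ and a number $p_0\in[0,1]$. It has mass $(1-p_0)/4K$ at each *positive atom* $\mathrm i^lr_q(3+\mathrm i)/4$, and mass $p_0/4K$ at each point $\mathrm i^lr_q(3-\mathrm i)/4$. These are the points $x_v^0$ for $t=1/2$.

**Lemma C.5.** (a) If $t\in[\frac14,\frac34]$, every $\rho$ satisfies $OT_2(\mu,\rho)^2\ge(\rho(B^-)-p_0)/128$.

(b) If $t\notin[\frac14,\frac34]$, every minimizer $\rho$ of $F^\epsilon_\lambda$ or $S^\epsilon_\lambda$ satisfies $OT_2(\mu,\rho)\ge1/20$.

*Proof.* (a) The set $B^-$ lies in the sectors where $\arg x\in[-\pi/4,0]$ modulo $\pi/2$. Positive atoms of $\mu$ are at distance at least $1/8$ from these sectors. Any coupling sends mass at least $\rho(B^-)-p_0$ from positive atoms into $B^-$.

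(b) Let $\nu$ and $\nu'$ be the unperturbed references of the two groups. Their atoms satisfy $\langle y,y'\rangle\le(r^2+r'^2)/4$, with equality for partners. Hence $D_0=OT_2(\nu,\nu')$ satisfies

$$D_0^2=\frac1{4K}\sum_qr_q^2\ge\frac1{16}.$$

The partner couplings and the triangle inequality give $OT_2(\mu,\nu)=OT_2(\mu,\nu')=D_0/2$.

Write $D=OT_2(\rho,\nu)$ and $D'=OT_2(\rho,\nu')$. On $\mathcal P_2(\Omega)$ we have

$$0\le OT_2^\epsilon(\cdot,\nu_j)-OT_2(\cdot,\nu_j)^2\le\epsilon\log4K,\qquad0\le N\le\sqrt{2\epsilon}.$$

With (9), either functional thus equals $tD^2+(1-t)D'^2$ up to a constant and a uniform $o(1)$ as $K\to\infty$. Comparing with a point on a geodesic from $\nu$ to $\nu'$, a minimizer satisfies

$$t(1-t)(D+D')^2+\big(tD-(1-t)D'\big)^2=tD^2+(1-t)D'^2\le t(1-t)D_0^2+o(1).$$

Since $D+D'\ge D_0$, this forces $tD-(1-t)D'=o(1)$. Both $D$ and $D'$ are within $OT_2(\mu,\rho)$ of $D_0/2$. Therefore

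$$OT_2(\mu,\rho)\ge|2t-1|D_0/2-o(1)\ge1/16-o(1).\qquad∎$$

### C.3 Proofs of Theorems 3.1(b) and 3.2

By Håstad (2001), it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which no assignment satisfies more than $9/10$ of the clauses. Take such a formula with $Q$ clauses. By repeating clauses, we may assume that $Q$ exceeds any fixed constant.

**Affine forms.** Encode true as $1$ and false as $-1$. Add one auxiliary variable per clause, for a total of $n\le4Q$ variables. Give each clause five affine forms on $\mathbb R^n$: its literals $A_1,A_2,A_3$, its auxiliary variable $A_4$, and

$$A_5=A_1+A_2+A_3+A_4-1.$$

A satisfying assignment extends to some $z\in\{\pm1\}^n$ at which every form equals $\pm1$. Conversely, suppose all five forms of a clause are within $1/4$ of $\{\pm1\}$ at some $z\in\mathbb R^n$. Then $\operatorname{sign}z$ satisfies the clause, since otherwise $A_5(z)\le-2$.

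**The references.** Index each of $J$ and $J'$ by the $2n$ vectors $z_j$ that are $\pm n$ times a standard basis vector. Use $K=20Q$ rings $q=(A,\iota,\chi)$, where $A$ is a form, $\iota\in\{0,1\}$ and $\chi\in\{\pm1\}$. For rational $0<\alpha,\theta\le h^7$, define

$$u_{jq}=r_q\big(1+\iota\alpha A(z_j)\big)+\frac{\mathrm i}{r_q}\big(\theta+\chi\alpha A(z_j)+\chi\iota\alpha^2\big)\qquad(j\in J),$$

$$u_{jq}=\zeta\Big(r_q+\frac{\mathrm i}{r_q}\chi\alpha A(z_j)\Big)\qquad(j\in J').$$

These points are rational. Since $|A(z_j)|\le K$, the perturbations are at most $5K\alpha+2\theta\le h^5$, so (9) holds.

For $0<t<1$, let $z$ and $z'$ be the $\lambda$-weighted averages of the $z_j$ within $J$ and within $J'$. The formulas above are affine in $z_j$, and $(1+\mathrm i)\zeta=\mathrm i$. So (10) becomes

$$M_q=t(1-t)\big(\theta+\chi R_{A,\iota}\big),\qquad R_{A,\iota}=\alpha\big(A(z)-A(z')\big)+\iota\alpha^2\big(1-A(z)A(z')\big).\tag{12}$$

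**Satisfiable formulas.** Take an extended satisfying assignment. In each group, put weight $1/2n$ on the $n$ vectors whose signs agree with it. Call the result $\lambda^*$. Then $t=1/2$, $z=z'$ is the assignment, and every $R_{A,\iota}$ vanishes. Since $|A(z)|=1$,

$$M_q=\theta/4,\qquad|x_v-x_v^0|\le4\alpha+\theta\qquad\text{for all }q\text{ and }v.\tag{13}$$

**Bad weights.** Call $\lambda$ *bad* if $t\notin[\frac14,\frac34]$, or if $\operatorname{sign}z$ satisfies at most $9/10$ of the clauses. Here $\operatorname{sign}0=1$.

Suppose $|R_{A,0}|$ and $|R_{A,1}|$ are both below $\alpha^2/10$. Then $|A(z)-A(z')|<1/10$ and $|1-A(z)A(z')|<1/5$. Hence $|A(z)^2-1|<1/5+|A(z)|/10$, which puts $A(z)$ within $1/4$ of $\{\pm1\}$. Every unsatisfied clause therefore has a large residual. For bad $\lambda$ with $t\in[\frac14,\frac34]$, this means

$$|R_{A,\iota}|\ge\alpha^2/10\quad\text{for at least }1/100\text{ of the pairs }(A,\iota).\tag{14}$$

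Badness can be tested in polynomial time. If the formula is at most $9/10$ satisfiable, every $\lambda$ is bad. It therefore suffices to show that $\lambda^*$ meets the stated noise bound and that every bad $\lambda$ has at least the stated error. An algorithm with smaller error would then return a weight that is not bad exactly when the formula is satisfiable. Lemma C.5(b) handles $t\notin[\frac14,\frac34]$, so assume $t\in[\frac14,\frac34]$ from now on.

**Proof of Theorem 3.1(b).** After halving $w$ at most, we may assume it is rational. Take

$$\epsilon=h^{14},\qquad\alpha=w\sqrt\epsilon/8,\qquad\theta=2\epsilon.$$

Let $p_0$ be a rational number within $\epsilon^2$ of $p_*=1/(1+e)$. The instance has polynomial size.

At $\lambda^*$, (13) gives $p_q=p_*$ in Proposition C.4. Therefore, for large $K$,

$$\mathrm{OPT}\le(4\alpha+\theta)+\sqrt2\,\epsilon+\epsilon\le w\sqrt\epsilon.$$

Now let $\lambda$ be bad, and put $\beta=4t(1-t)\in[\frac34,1]$. For a pair $(A,\iota)$, let $y=\beta R_{A,\iota}/2\epsilon$. By (12), the average of $p_q$ over its two rings is

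$$\frac12\Big(\frac1{1+e^{\beta+y}}+\frac1{1+e^{\beta-y}}\Big)=\frac1{1+e^\beta}+\frac{\sinh\beta\,(\cosh y-1)}{2(\cosh\beta+1)(\cosh\beta+\cosh y)}.$$

This is at least $p_*+c'\min(y^2,1)$, for an absolute constant $c'>0$. By (14), $|y|\ge w^2/2000$ for at least $1/100$ of the pairs. Hence $\rho[p](B^-)\ge p_*+c''w^4$. Lemma C.5(a) and Proposition C.4 give, for large $K$,

$$OT_2(\mu,\rho_\lambda)\ge\sqrt{(c''w^4-\epsilon^2)/128}-\epsilon\ge cw^2,$$

where $c\le1/20$ is absolute. ∎

**Proof of Theorem 3.2.** Take $p_0=0$ and $\theta=\alpha^2/20$. Suppose for the moment that $\tau\le\alpha^4$. We apply Proposition C.3 with $\vartheta=\theta/8$, so that $\tau/\vartheta\le160\alpha^2$.

At $\lambda^*$, (13) and Proposition C.3(a) show that every barycenter $\rho$ satisfies

$$OT_2(\mu,\rho)\le4\alpha+\theta+\sqrt{800}\,\alpha\le34\alpha.$$

If $\lambda$ is bad, (12) and (14) give $M_q\le-3\theta/16$ for at least $1/200$ of the rings. By Proposition C.3(b), every barycenter has

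$$\rho(B^-)\ge1/200-320\alpha^2\ge1/250.$$

Lemma C.5(a) then gives $OT_2(\mu,\rho)\ge1/200$.

It remains to choose the parameters. We may increase $\gamma$ to a rational number below $1$.

For (a), fix an integer $g\ge5$ with $1-4/g>\gamma$. Take $\epsilon=h^g$ and $\alpha=4^{-\lceil\epsilon^{-\gamma}\rceil}$. For large $K$,

$$\alpha\le h^7,\qquad\tau=\exp\big(-\epsilon^{-(1-4/g)}/8192\big)\le\alpha^4,\qquad34\alpha\le\exp(-\epsilon^{-\gamma}).$$

For (b), fix an integer $g$ with $\gamma(g+2)<g$. Take $\epsilon=\tau=0$ and $\alpha=2^{-K^g}$. The instance has $O(K^2)$ atoms with $O(K^g)$ bits each. So $\ell=O(K^{g+2})$, and $34\alpha\le2^{-\ell^\gamma}$ for large $K$.

In both cases the instance is computable in polynomial time. ∎
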